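# An elementary proof that facets of mixed-integer hulls are multi-branch split cuts

Claude

*Autonomous unpublished manuscript*

**Abstract** Dash, Dobbs, Günlük, Nowicki and Świrszcz (Math Program 145:483–508, 2014) proved that the facets of the convex hull of a rational polyhedral mixed-integer set with $n$ integer variables are given by $t$-branch split cuts, where $t$ depends only on $n$. They also proved that $t$ must grow exponentially. We give short, self-contained proofs of both statements. We show that $t\le(0.7n+5)^n$ suffices for every rational valid inequality, using neither the flatness theorem nor the structure of maximal lattice-free sets. For large $n$ this is smaller than the original bound, whichever flatness estimate is inserted in the latter. We also recover the original bound, as a function of that estimate, for every $n$. Finally, for $n\ge3$, we obtain a facet that is not a $(3\cdot2^{n-2})$-branch split cut.

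**Mathematics Subject Classification** 90C11 · 52C07

## 1 Introduction

Since the work of Cook et al. [2] it has been known that split cuts do not always yield the convex hull of a mixed-integer set. Li and Richard [15] proposed $t$-branch split cuts, which use $t$ split disjunctions at once. Dash et al. [6] then proved that a number $t=h(n)$, depending only on the number $n$ of integer variables, suffices for all facets. They also showed that $3\cdot2^{n-2}$ disjunctions can be necessary, and that 7 can be necessary when $n=3$.

The proof of the upper bound in [6], which is the only one we know of, follows Lenstra's algorithm [14] and rests on two substantial results. Bounded lattice-free sets are sliced by means of Khinchine's flatness theorem [13], and $h(n)$ is expressed through the constants in that theorem. Unbounded sets are handled by Lovász's description of maximal lattice-free convex sets [16].

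In this paper we dispense with both results. We project a lattice-free set along long segments in lattice directions until none is left. The pigeonhole principle shows that the image has few integer points, and a rounding argument shows that few split sets cover all its other points. The fibers over the integer points are covered by induction. For rational data this gives $t\le(0.7n+5)^n$. When $n$ is large, no improvement of the flatness theorem can make $h(n)$ this small. As $h(n)$ can be the better bound for small $n$, we also derive $t\le h(n)$ in a few lines, again without Lovász's theorem.

The ingredients are classical, and our contribution is to combine them for this problem. Removing several dimensions in one step is an idea of Kannan [11]. Our projection argument is a form of the covering radius induction of Kannan and Lovász [12], whose work also underlies Dadush's $O(n)^n$ algorithm for integer programming [3, Chapter 7]. Counting integer points by residues goes back to Minkowski; see [1]. The rounding argument is Korkine–Zolotarev reduction in a general norm, as studied by Lovász and Scarf [17].

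We also shorten the proof of the lower bound. We keep the idea of [6], which is to place unimodular copies of a triangle over the vertices of a cube so that no split set is of use for two copies. A passage to a subsequence replaces the recursively defined sets of directions in [6], and the perturbed polytope analyzed there is not needed. We obtain the bound $3\cdot2^{n-2}+1$ for all $n\ge3$. This bound is proved in [6] for $n=3$ and mentioned there for general $n$.

## 2 Preliminaries

We consider sets
$$P=P^{LP}\cap(\mathbb Z^n\times\mathbb R^l),$$
where $n\ge1$ and $P^{LP}\subseteq\mathbb R^{n+l}$ is a rational polyhedron, possibly unbounded. As in [6], valid inequalities are taken to be rational. This accounts for all facets, because $\operatorname{conv}(P)$ is a rational polyhedron [20].

We use Fourier–Motzkin elimination, the existence of supporting hyperplanes, and two further textbook facts [20]. First, an unbounded rational polyhedron has a nonzero integral recession direction. Second, a *primitive* integer vector, that is, one with coprime components, belongs to a basis of the integer lattice.

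### 2.1 Split sets and multi-branch split cuts

For $a\in\mathbb Z^n$ and $b\in\mathbb Z$, the *split set* with normal $a$ is
$$S(a,b)=\{x\in\mathbb R^n: b<a^Tx<b+1\}.$$
It is empty if $a=0$. An inequality $c^Tx+g^Ty\ge\gamma$ is a *$t$-branch split cut* for $P$ if there are $t$ split sets such that the inequality holds for all $(x,y)\in P^{LP}$ with $x$ outside their union. Equivalently, $t$ split sets cover
$$V=\{x\in\mathbb R^n:\ (x,y)\in P^{LP}\text{ and }c^Tx+g^Ty<\gamma\text{ for some }y\}.\tag{1}$$

A set is *strictly lattice-free* if it contains no integer point. An *open rational polyhedron* is a set $\{x:Ax<b\}$ given by finitely many strict rational inequalities. The following observation is known [4, 9].

**Lemma 2.1** *If a rational inequality is valid for $P$, then the set $V$ in (1) lies in a strictly lattice-free open rational polyhedron.*

*Proof* Validity means that $V$ has no integer point. Eliminating $y$ by the Fourier–Motzkin method describes $V$ by finitely many strict and non-strict inequalities, which we scale to have integer data. Replace each non-strict inequality $a^Tx\le\beta$ by $a^Tx<\beta+1$. This creates no integer solution. □

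Let $\tau(n)$ be the least $t$ such that every strictly lattice-free open rational polyhedron in $\mathbb R^n$ can be covered by $t$ split sets, with $\tau(n)=\infty$ if there is no such $t$. By Lemma 2.1, our task is to bound $\tau(n)$. We regard $\mathbb R^0=\mathbb Z^0$ as a single point, so that $\tau(0)=0$. Clearly $\tau(1)=1$.

### 2.2 Widths and lattice projections

The *width* of a nonempty bounded set $C$ along $a$ is
$$w(C,a)=\sup\{a^Tx:x\in C-C\}.$$
At most $\lceil w(C,a)\rceil+1$ split sets with a given normal $a$ meet $C$.

A *lattice projection* $\pi:\mathbb R^n\to\mathbb R^d$ is a unimodular linear map followed by the deletion of the last $n-d$ coordinates. Unimodular maps take split sets to split sets. By Fourier–Motzkin elimination, lattice projections take open rational polyhedra to open rational polyhedra.

**Lemma 2.2** *Let $K\subseteq\mathbb R^n$ be a strictly lattice-free open rational polyhedron, and let $\pi:\mathbb R^n\to\mathbb R^d$ be a lattice projection. Suppose that $p$ split sets cover $\pi(K)\setminus\mathbb Z^d$ and that $\pi(K)$ has at most $q$ integer points. Then $p+q\,\tau(n-d)$ split sets cover $K$.*

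*Proof* We may assume that $\pi$ keeps the first $d$ coordinates. The $p$ given split sets, read as conditions on these coordinates, cover all $x\in K$ with $\pi(x)\notin\mathbb Z^d$. For each integer point $z\in\pi(K)$, the fiber $\{u:(z,u)\in K\}$ is a strictly lattice-free open rational polyhedron in $\mathbb R^{n-d}$. Cover it by $\tau(n-d)$ split sets, and read these as conditions on the last $n-d$ coordinates. □

## 3 Valid inequalities as multi-branch split cuts

In this section we bound $\tau(n)$. We first find a projection that contains no long segment in a lattice direction. We then show that such a set is narrow along every vector of some lattice basis.

### 3.1 Projections without long segments

**Lemma 3.1** *Let $m_1,\dots,m_n$ be positive integers with $\sum_j1/m_j\le1$, and let $K\subseteq\mathbb R^n$ be nonempty, convex and strictly lattice-free. There are $d\in\{1,\dots,n\}$ and a lattice projection $\pi:\mathbb R^n\to\mathbb R^d$ such that $C=\pi(K)$ satisfies*
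$$m_d\,v\notin C-C\qquad\text{for all }v\in\mathbb Z^d\setminus\{0\}.\tag{2}$$

*Proof* Put $s_d=\sum_{j\le d}1/m_j$. Choose a lattice projection $\pi:\mathbb R^n\to\mathbb R^d$, with $d$ as small as possible, such that some translate of $s_d\,\pi(K)$ is strictly lattice-free. The identity has this property, because $K$ contains a translate of $s_nK$. The projection to $\mathbb R^0$ does not, so $d\ge1$.

Suppose that $C=\pi(K)$ contains a segment $[x,x+m_dv]$ with $v\in\mathbb Z^d\setminus\{0\}$. Shortening it, we may assume that $v$ is primitive, and after a unimodular transformation that $v=e_d$. By convexity,
$$s_dC=s_{d-1}C+\frac1{m_d}C\ \supseteq\ s_{d-1}C+\frac{x}{m_d}+[0,e_d].$$
By the minimality of $d$, every translate of $s_{d-1}C$ contains a point whose first $d-1$ coordinates are integers. Adding a suitable point of $[0,e_d]$ makes the last coordinate an integer too. Hence every translate of $s_dC$ contains an integer point, a contradiction. □

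For a norm $\|\cdot\|$, write $\|a\|_*=\max\{a^Tx:\|x\|\le1\}$ for the dual norm.

**Lemma 3.2** *Suppose that a norm on $\mathbb R^d$ satisfies $\|v\|\ge\lambda>0$ for all $v\in\mathbb Z^d\setminus\{0\}$. Then $\mathbb Z^d$ has a basis $a_1,\dots,a_d$ with*
$$\sum_{i=1}^d\|a_i\|_*\le\frac{3^d-1}{2\lambda}.$$

*Proof* We use induction on $d$, the case $d=0$ being trivial. A shortest nonzero integer vector is primitive. After increasing $\lambda$ and applying a unimodular transformation, we may therefore assume that $\|e_d\|=\lambda$.

On $\mathbb R^{d-1}$ consider the norm $\|u\|'=\min_{s\in\mathbb R}\|(u,s)\|$, whose dual norm is $a\mapsto\|(a,0)\|_*$. If $u$ is integral and nonzero, rounding the minimizing $s$ to a nearest integer gives $\lambda\le\|u\|'+\lambda/2$. Thus $\|u\|'\ge\lambda/2$. By induction, $\mathbb Z^{d-1}\times\{0\}$ has a basis $a_1,\dots,a_{d-1}$ with
$$\sigma:=\sum_{i<d}\|a_i\|_*\le\frac{3^{d-1}-1}{\lambda}.$$

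A hyperplane supporting the ball of radius $\lambda$ at $e_d$ gives a vector $c$ with $c^Te_d=1$ and $\|c\|_*=1/\lambda$. Write $c=e_d+\sum_{i<d}\alpha_ia_i$, and obtain $a_d$ by rounding each $\alpha_i$ to a nearest integer. Then $a_1,\dots,a_d$ is a basis of $\mathbb Z^d$, and $\|a_d\|_*\le1/\lambda+\sigma/2$. The sum of all $d$ dual norms is at most $1/\lambda+3\sigma/2\le(3^d-1)/(2\lambda)$. □

### 3.2 Counting the split sets

**Theorem 3.3** *For every $n\ge1$ we have $\tau(n)\le(0.7n+5)^n$.*

*Proof* Let $K\subseteq\mathbb R^n$ be a nonempty strictly lattice-free open rational polyhedron. Apply Lemma 3.1, with $m_1,\dots,m_n$ to be chosen below, and write $m=m_d$. Property (2) has three consequences.

(i) The set $C$ is bounded. Otherwise, being an open rational polyhedron, it would contain a ray with an integral direction.

(ii) No two integer points of $C$ are congruent modulo $m$. Hence there are at most $m^d$ of them.

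(iii) The norm with open unit ball $C-C$ satisfies the hypothesis of Lemma 3.2 with $\lambda=1/m$, and its dual norm is $w(C,\cdot)$. Let $a_1,\dots,a_d$ be the resulting basis. The number of split sets that meet $C$ and have some $a_i$ as their normal is at most
$$p=m(3^d-1)/2+2d.$$
These split sets cover $C\setminus\mathbb Z^d$, since a point $x$ with $a_i^Tx\in\mathbb Z$ for all $i$ is integral.

By Lemma 2.2, the number of split sets needed to cover $K$ is at most
$$p+m^d\,\tau(n-d).\tag{3}$$
With $m_1=\dots=m_n=n$, this already proves by induction that $\tau(n)$ is finite.

For the stated bound, take $m_j=\lceil0.7(2n+1-j)\rceil$. This choice is allowed because
$$\frac1{n+1}+\dots+\frac1{2n}<\ln2<0.7.$$
Put $M(k)=(0.7k+5)^k$. Let $n\ge2$, and assume that $\tau(k)\le M(k)$ for all $k<n$, as is true for $k=0,1$. With $k=n-d$ we have
$$p\le\big((m+3)^d-m^d\big)M(k).$$
Indeed, if $d\ge2$, the binomial theorem gives $(m+3)^d-m^d\ge dm3^{d-1}+3^d\ge p$. If $d=1$, then $p=m+2\le1.4n+3\le3M(n-1)$. Consequently (3) is at most
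$$(m+3)^dM(k)\le\big(0.7(n+k)+5\big)^{n-k}\,(0.7k+5)^k\le(0.7n+5)^n.$$
The last inequality holds because the $n$ factors in the middle have arithmetic mean $0.7n+5$. □

We next turn to the bound in [6]. Call $f$ a *flatness bound* if, for every $n\ge1$, each nonempty bounded strictly lattice-free convex set $B\subseteq\mathbb R^n$ has $w(B,a)\le f(n)$ for some nonzero $a\in\mathbb Z^n$. Given $f$, the function $h$ of [6] is determined by
$$h(0)=0,\qquad h(n)=\big(1+\lceil f(n)\rceil\big)\big(1+h(n-1)\big).$$

**Lemma 3.4** *For every flatness bound $f$ and every $n$ we have $\tau(n)\le h(n)$.*

*Proof* We use induction, starting from $\tau(0)=h(0)$. Let $K\subseteq\mathbb R^n$ be a nonempty strictly lattice-free open rational polyhedron.

If $K$ is unbounded, we may assume that $e_n$ is a recession direction. Then $(z,s)\in K$ implies $(z,\lceil s\rceil)\in K$, so the projection of $K$ to the first $n-1$ coordinates is strictly lattice-free. Hence $\tau(n-1)\le h(n)$ split sets suffice.

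If $K$ is bounded, we slice it as in [6, 14]. Take a primitive $a$ with $w(K,a)\le f(n)$, and apply Lemma 2.2 with $\pi(x)=a^Tx$ and $p=q=1+\lceil f(n)\rceil$. □

Combining these two bounds with Lemma 2.1 gives the main result. It contains [6, Theorem 3.5].

**Theorem 3.5** *Every rational inequality valid for $P$, and in particular every rational facet-defining inequality of $\operatorname{conv}(P)$, is a $\tau(n)$-branch split cut. Here $\tau(n)\le(0.7n+5)^n$, and $\tau(n)\le h(n)$ for every flatness bound $f$.*

To compare the bounds, we recall that Mayrhofer et al. [19] constructed $n$-dimensional simplices that have no interior integer point and have width at least $2n-O(\sqrt n)$ along every nonzero integer vector. Every flatness bound therefore gives
$$h(n)\ge\prod_{i=1}^nf(i)\ge(2-o(1))^n\,n!=\big((2/e-o(1))\,n\big)^n.$$
As $2/e>0.73$, the first bound in Theorem 3.5 is smaller than the second by an exponential factor for large $n$. This applies in particular to the asymptotically optimal flatness bound in a recent preprint of Wang and Xue [21].

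## 4 Lattice-free sets that need many split sets

In this section we prove the exponential lower bound. It is known that some lattice-free triangles cannot be covered by two split sets [5, 8]. We begin with one for which this is easy to check.

For $u\in\mathbb R^2$ let
$$\ell_1(u)=1-u_1+u_2,\qquad\ell_2(u)=2u_1+u_2,\qquad\ell_3(u)=2-u_1-2u_2,$$
and let $T$ be the triangle on which all three functions are nonnegative. As $\ell_1+\ell_2+\ell_3=3$, an integer point in the interior of $T$ would have $\ell_1=\ell_2=\ell_3=1$. This forces $3u_1=1$, so there is no such point.

At the integer points $z_1=(1,0)$, $z_2=(0,0)$ and $z_3=(0,1)$, the triple $\ell=(\ell_1,\ell_2,\ell_3)$ takes the values
$$(0,2,1),\qquad(1,0,2),\qquad(2,1,0).\tag{4}$$
Thus $z_i$ lies in the relative interior of the side $E_i$ on which $\ell_i$ vanishes.

**Lemma 4.1** *The closures of two split sets cannot cover $T$.*

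*Proof* Suppose that the closure of $S(a,b)$ contains a neighborhood of $z_i$ in $E_i$. The integer $a^Tz_i$ is an endpoint of $[b,b+1]$, so $a^Tu$ is constant on $E_i$. The linear part of $\ell_i$ is primitive, and hence $a^T(u-z_i)$ is a nonzero integer multiple of $\ell_i(u)$. It follows that $\ell_i\le1$ on the closure of $S(a,b)$.

Now suppose that two such closures cover $T$. One of them contains two vertices, and hence a side. By the cyclic symmetry of (4), we may assume that this side is $E_1$. Then $\ell_1\le1$ on the first closure. As $\ell_1(z_3)=2$, the second closure contains a neighborhood of $z_3$ in $E_3$, so $\ell_3\le1$ on it. The point of $T$ with $\ell=(3/2,0,3/2)$ lies in neither. □

Let $n\ge3$ and $r=2^{n-2}$. Let $\delta_1,\dots,\delta_r$ be the vertices of $[0,1]^{n-2}$, and let $\delta_0$ be its center. For a positive integer $N$, define the triangles
$$T_j=\{\delta_j\}\times U^{jN}T\quad(j=0,\dots,r),\qquad\text{where }U=\begin{pmatrix}2&1\\1&1\end{pmatrix}.$$
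The matrix $U$ is symmetric and unimodular, with eigenvalues $(3\pm\sqrt5)/2$. In particular, for an integer $k\ne0$, the matrix $U^k$ fixes no nonzero vector.

**Lemma 4.2** *If $N$ is sufficiently large, then $3r$ split sets cannot cover the relative interiors of $T_0,\dots,T_r$.*

*Proof* Suppose that a cover $S_1,\dots,S_{3r}$, depending on $N$, exists for infinitely many $N$. Let $a_i\in\mathbb Z^2$ consist of the last two components of the normal of $S_i$. The preimage of $S_i$ under $u\mapsto(\delta_j,U^{jN}u)$ is
$$R_{ij}=\{u\in\mathbb R^2:\beta_{ij}<a_{ij}^Tu<\beta_{ij}+1\},\qquad a_{ij}=U^{jN}a_i,$$
where $\beta_{ij}\in\frac12\mathbb Z$. For $j\ge1$ the number $\beta_{ij}$ is an integer, so $R_{ij}$ is a split set. For each $j$, the sets $R_{ij}$ cover the interior of $T$.

Pass to a subsequence of values of $N$ along which each integer vector $a_{ij}$ either is constant or tends to infinity in length. In the first case, call $i$ *steady at $j$*.

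- If $i$ is not steady at $j$, the Euclidean width of the strip $R_{ij}$ tends to zero, and so does the area of $R_{ij}\cap T$.
- If $i$ is steady at $j$, there are only finitely many possibilities for $R_{ij}\cap T$. Passing to a further subsequence, we may assume that this set is constant.

It follows that, for each $j$, the sets $R_{ij}$ with $i$ steady at $j$ cover $T$ up to a set of area zero. Their closures therefore cover $T$. In particular, some index is steady at $0$. For each $j\ge1$, Lemma 4.1 gives three indices $i$ that are steady at $j$ and have $a_{ij}\ne0$.

An index $i$ that is steady at $j$ with $a_{ij}\neq0$ cannot be steady at any $k\ne j$. Otherwise the relation $a_{ik}=U^{(k-j)N}a_{ij}$, taken for two different values $N$ and $N'$, would show that $U^{(k-j)(N-N')}$ fixes $a_{ij}$. We have thus found $3r+1$ distinct indices, a contradiction. □

To obtain a facet, we erect a pyramid over each triangle in the direction of a continuous variable, as in the example of Cook et al. [2]; see also [6, 7].

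**Theorem 4.3** *For every $n\ge3$ there is a rational polytope $P^{LP}\subseteq\mathbb R^{n+1}$ such that the convex hull of $P=P^{LP}\cap(\mathbb Z^n\times\mathbb R)$ is full-dimensional and has a facet-defining inequality that is not a $(3\cdot2^{n-2})$-branch split cut.*

*Proof* Fix $N$ as in Lemma 4.2, let $c_j$ be the centroid of $T_j$, and put
$$P^{LP}=\operatorname{conv}\bigcup_{j=0}^r\Big((T_j\times\{-1,0\})\cup\{(c_j,1)\}\Big).$$

Let $(x,y)\in P$. The first $n-2$ coordinates of $x$ form a vertex $\delta_j$ of the cube, so $(x,y)$ is a convex combination of points from the $j$th term of the union alone. If $y>0$, then $(c_j,1)$ has positive weight, and $x$ lies in the relative interior of $T_j$. This is impossible, as that set has no integer point. Hence $y\le0$ is valid for $P$.

The integer points $(\delta_j,U^{jN}z_i)$, for $1\le j\le r$ and $1\le i\le3$, affinely span $\mathbb R^n$. Each occurs in $P$ both with $y=0$ and with $y=-1$. Thus $\operatorname{conv}(P)$ is full-dimensional, and $y\le0$ defines a facet.

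Finally, let $x$ be in the relative interior of any $T_j$ with $0\le j\le r$. Then $x=\varepsilon c_j+(1-\varepsilon)x'$ for some $x'\in T_j$ and $0<\varepsilon<1$, so $(x,\varepsilon)\in P^{LP}$. Hence $x$ belongs to the set (1) associated with $y\le0$. By Lemma 4.2, that set cannot be covered by $3r$ split sets. □

## 5 Concluding remarks

For $n\ge3$, Theorems 3.5 and 4.3 give
$$3\cdot2^{n-2}+1\le\tau(n)\le(0.7n+5)^n.$$
The finite cutting-plane algorithm of [6, Theorem 3.6] enumerates $t$-branch split disjunctions, and it only needs a value of $t$ that suffices for all facets. Its correctness can therefore also be established without the flatness theorem or maximal lattice-free sets.

The two bounds remain far apart. In a recent preprint, Luo [18] solves mixed-integer programs with search trees of size $2^{O(n)}$, using polynomial interpolation and Hörmander's theorem from complex analysis. This suggests that $\tau(n)=2^{O(n)}$. We have not proved this, and it would be interesting to know whether it has an elementary proof.
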